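# Fixed Points of the Temporal Renormalization Group and Exact Delay Embeddings of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferretti, Chardès, Mora, Walczak and Giardina introduced a Renormalization Group (RG) for Gaussian time series. They computed its fixed points for ARMA(2,1) models and argued that every fixed point is either Markov of first order or not Markov at all. We determine all the fixed points, for every ARMA order, every number $d$ of observed channels and every decimation factor. We also find which discretization schemes flow to them, and list the scalar exceptions to the Markov dichotomy. We then show that, for continuous processes, the dichotomy is the case $d=1$ of a sharp law. If a stationary Gaussian process is Markov of finite order under arbitrary sampling times, its order is at most $d$ and it has at most $d(d-1)/2$ hidden variables. An explicit linear SDE attains both bounds for every $d$. Exact delay embeddings of partially observed noise-driven systems therefore exist as soon as two channels are recorded. For two channels we prove that there is essentially only one such system, even if only uniform sampling is considered.

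## I. Introduction

A stochastic differential equation (SDE) is usually compared with data that are discrete in time and cover only some of its variables. For deterministic systems the missing variables can be replaced by a few past observations [1]. In the presence of noise, this replacement amounts to fitting a Markov model of finite order, and it can bias the inferred parameters even at vanishing time step $\tau$ [2]. One would therefore like to know which discrete models are exact at all scales, and which of these are Markov.

Sampling a linear SDE, or subsampling an autoregression, produces an autoregressive moving-average (ARMA) series [3–5]. For a single channel, the moving-average part is well understood at small $\tau$ [6,7]. On irregular grids, the covariance matrices of such processes factor into a banded matrix and the inverse of another one [8], and the case of a block-tridiagonal inverse covariance is characterized in [9].

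Ferretti *et al.* [10] approached the question with an RG made of decimation and rescaling of $\tau$. They found four families of fixed points among scalar ARMA(2,1) models, tabulated to third order in $\tau$. For ARMA($p,q$) models they used a count of degrees to obtain the rule $q\in\{p-1,p\}$. From this rule they concluded that no autoregression of order $p\ge2$ is a fixed point, and that partially observed processes have no exact delay embedding.

Here we solve the fixed-point problem for all $p$ and $q$, to all orders in $\tau$, and for vector-valued series. The solution shows that the rule above has exceptions, and that they disappear if invariance is required for every decimation factor. Our main result, Theorem 5, concerns continuous processes with $d$ channels and assumes no ARMA form. It says that the largest finite Markov order compatible with arbitrary sampling times is exactly $d$.

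Three ingredients come from elsewhere. Without the parameter $\tau$, decimation of rational functions and the resulting roots of unity were studied in [11,12]; we adapt the permutation argument of [11]. One step in the proof of Theorem 4 is the classical argument that the only symmetric orthogonal wavelet filters are of Haar type [13]. In the construction for Theorem 5, the cancellation of a covariance on a half-line follows the idea behind kernel packets [8].

Section II presents two examples and then treats the fixed points and the flow. Section III deals with delay embeddings in $d$ channels, and Sec. IV states what remains open. The proofs are in Appendices A–D.

## II. Linear processes of arbitrary order

### A. Two simple cases

Take $\lambda>0$, independent standard Gaussians $\epsilon_n$, and

$$X_n=e^{-3\lambda\tau}X_{n-3}+\sqrt{1-e^{-6\lambda\tau}}\;\epsilon_n .\tag{1}$$

The covariance at lag $n$ is $e^{-\lambda|n|\tau}$ if 3 divides $n$, and zero otherwise. It is unchanged under $n\to2n$, $\tau\to\tau/2$. Thus (1) is a fixed point of the RG of [10] with $p=3$ and $q=0$. Counting degrees only bounds the decimated moving-average order from above, because its leading coefficients may cancel.

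The second example is continuous in time. Let $dx=v\,dt$ and $dv=\sigma\,dW$. Suppose that we record $x$ together with a standard Wiener process $y$ having correlation $c$ with $W$, while $v$ stays hidden. The second differences of $x$ have variance $\frac23\sigma^2\tau^3$ and neighbor covariance $\frac16\sigma^2\tau^3$. Regressing them on the increments of $y$ gives

$$x_{n+1}-2x_n+x_{n-1}=\tfrac12c\sigma\tau\,(y_{n+1}-y_{n-1})+r_n,\qquad \mathbb E[r_nr_{n+1}]=\sigma^2\tau^3\Big(\frac16-\frac{c^2}{4}\Big).$$

At $c^2=2/3$ the residual is white for every $\tau$. A second channel can therefore cancel the noise memory exactly without revealing the velocity. Section III gives the stationary version of this effect and its limits.

### B. The RG construction

We write a model for $X_n\in\mathbb R^d$ as $a(L)X_n=r_n$, where $L$ is the lag operator, and set

$$a(z)=1+a_1z+\dots+a_pz^p,\qquad \Gamma(z)=\sum_{|j|\le q}\mathbb E[r_{n+j}r_n^{\top}]z^j=\Gamma(1/z)^\top .$$

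The polynomial $a$ is scalar. Any vector ARMA model takes this form after multiplication by the adjugate of its autoregressive polynomial. The degrees $p$ and $q$ are exact. As in [10], all coefficients are real formal power series in $\tau$.

The spectral density is $S(z)=\Gamma(z)/[a(z)a(1/z)]$. For an integer $b\ge2$, the map $\mathcal R_b$ keeps one site out of $b$ and rescales the time step:

$$a'(z^b;\tau)=\prod_{\zeta^b=1}a(\zeta z;\tau/b),\qquad S'(z^b;\tau)=\frac1b\sum_{\zeta^b=1}S(\zeta z;\tau/b).\tag{2}$$

For $b=2$ and $d=1$ this is the map of [10].

The key step is to expand $S$ around $z=0$ rather than on the unit circle:

$$S(z)=\sum_{n\ge p-q}s_n(\tau)z^n,\qquad s_{p-q}\neq0,\qquad s_n'(\tau)=s_{bn}(\tau/b).\tag{3}$$

In these coordinates the RG is linear, and $p-q$ is the position of the first nonzero coefficient.

### C. Fixed points

**Theorem 1.** *A model is fixed by $\mathcal R_b$ if and only if*

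$$a(z)=\prod_{j=1}^p\big(1-\omega_je^{\lambda_j\tau}z\big),\qquad S(z)=D+\sum_{n\ge1}\gamma_nz^n,\qquad \gamma_n=\sum_\omega\omega^ng_\omega(n\tau),\tag{4}$$

*where the following data do not depend on $\tau$.*

1. *The $\omega_j$ are roots of unity of order prime to $b$, and $\lambda_j\in\mathbb C$. The list of pairs $(\omega_j,\lambda_j)$ is invariant under complex conjugation and under $(\omega,\lambda)\mapsto(\omega^b,\lambda)$.*
2. *$g_\omega(t)=\sum_\lambda Q_{\omega,\lambda}(t)e^{\lambda t}$. Here $Q_{\omega,\lambda}$ is a matrix polynomial of degree less than the multiplicity of $(\omega,\lambda)$ among the $2p$ pairs $(\omega_j,\lambda_j)$, $(\omega_j^{-1},-\lambda_j)$.*
3. *$g_{\omega^b}=g_\omega$ and $g_{\bar\omega}(t)=\overline{g_\omega(t)}=-g_\omega(-t)^\top$. The matrix $D$ is real, with $D-D^\top=\gamma_0$.*

*Such a model is fixed by every $\mathcal R_b$ if and only if all $\omega_j=1$.*

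In particular, the formal series at a fixed point converge. The four families of [10] are the following.

| Family | Pairs $(\omega_j,\lambda_j)$ |
|---|---|
| A | none |
| B | $(1,\lambda)$ |
| C | $(e^{2\pi i/3},\lambda),\ (e^{-2\pi i/3},\lambda)$ |
| D | $(1,\lambda_1),\ (1,\lambda_2)$ |

Call a fixed point *stationary* if all $\operatorname{Re}\lambda_j<0$ and $S$ is positive semidefinite on the unit circle for all small $\tau>0$.

**Corollary 2.** *The stationary fixed points of $\mathcal R_b$ are exactly the series with covariance*

$$\mathbb E[X_nX_0^\top]=D\,\delta_{n0}+\sum_\omega\omega^nK_\omega(n\tau).\tag{5}$$

*Here $D$ is real and positive semidefinite, and the sum runs over finitely many roots of unity of order prime to $b$. Each $K_\omega$ is a continuous, possibly complex, covariance function with rational spectral density, and $K_{\omega^b}=K_\omega$, $K_{\bar\omega}=\overline{K_\omega}$.*

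Rational spectral densities are those of partially observed linear SDEs [14]. A stationary fixed point is therefore white noise plus a sum of sampled linear SDEs modulated by roots of unity. Invariance under all $\mathcal R_b$ leaves exactly a sampled linear SDE plus independent measurement noise.

We next describe the flow of models that reduce to the $p$-th difference at $\tau=0$, as discretizations of a $p$-th order equation do. Write $a=\sum_m\tau^ma^{[m]}(z)$ and $\Gamma=\sum_m\tau^m\Gamma^{[m]}(z)$.

**Theorem 3.** *Suppose $a^{[0]}=(1-z)^p$. Every Taylor coefficient of the model stays bounded under iteration of $\mathcal R_b$ if and only if, for every $m$,*

$$\operatorname{ord}_{z=1}a^{[m]}\ge p-m,\qquad \operatorname{ord}_{z=1}\Gamma^{[m]}\ge 2p-1-m,\tag{6}$$

*where $\operatorname{ord}$ is the order of vanishing. In that case the orbit converges to a fixed point with all $\omega_j=1$. Each coefficient has error $O(b^{-l})$ after $l$ steps.*

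The Euler scheme studied in [10] has $a=(1-z)^2+\eta\tau z(1-z)+\kappa\tau^2z$ and $\Gamma=\sigma^2\tau^3$, so it satisfies (6).

### D. Markov description of scalar series

For the RG of [10], the correct selection rule and the complete list of Markov fixed points are as follows.

**Theorem 4.** *Let $d=1$ and $b=2$.*

*(a) At a fixed point with $\Gamma\ne0$, the difference $p-q$ is zero or a positive odd number, and all these values occur. If all $\omega_j=1$, then $q\in\{p-1,p\}$.*

*(b) A nonzero stationary fixed point is Markov of finite order for all small $\tau$ if and only if it is white noise or has the law of*

$$X_n=e^{-m\lambda\tau}X_{n-m}+\sigma\sqrt{1-e^{-2m\lambda\tau}}\;\epsilon_n,\qquad m\text{ odd},\quad \lambda>0.\tag{7}$$

The series (7) interleaves $m$ independent Ornstein–Uhlenbeck processes. For $m>1$ it is not the sampling of a continuous process. The physical conclusion of [10] therefore stands for one channel, in agreement with [3,7].

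## III. Generalization to $d$ observed channels

We now drop the ARMA assumption. Let $Y(t)\in\mathbb R^d$ be a centered stationary Gaussian process with continuous covariance $C(t)=\mathbb E[Y(t)Y(0)^\top]$. We assume throughout that $Y$ is *nondegenerate*: its values at finitely many distinct times have a nonsingular joint covariance.

We say that $Y$ has *order $k$ on a set $T\subset\mathbb R$* if, for all $t_1<\dots<t_n$ in $T$, the law of $Y(t_n)$ given $Y(t_1),\dots,Y(t_{n-1})$ depends only on the last $k$ of these values. Order $k$ on $\tau\mathbb Z$ means that a delay embedding with $k$ lags is exact. Order $k$ on $\mathbb R$ means that it is exact for arbitrary sampling times, and so survives every pattern of decimation. Order 1 on $\mathbb R$ is the ordinary Markov property.

Suppose $Y$ has order $k$ on $\tau_l\mathbb Z$ for a sequence $\tau_l\to0$. Then $C(t)=He^{At}G$ for $t\ge0$, with $A$ a stable matrix of minimal size $N\le kd$ (Lemma 7 in Appendix C). By the stochastic realization theorem [14], such a process is equal in law to a linear function of the stationary solution of an $N$-dimensional linear SDE, and of no smaller one. Thus $N-d$ is the number of hidden variables.

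**Theorem 5.** *(a) If $Y$ has finite order on $\mathbb R$ and $k$ is its least order, then*

$$k\le d,\qquad N\le\frac{d(k+1)}2\le\frac{d(d+1)}2.\tag{8}$$

*(b) For every $d$ there is a nondegenerate stationary Gaussian process $Y^{(d)}$ whose covariance for $t\ge0$ is*

$$C_{jj'}(t)=\begin{cases}0,&m<0,\\ e^{-t},&m=0,\\ e^{-(2m+1)t}-e^{-(2m-1)t},&m>0,\end{cases}\qquad m=j-j'.\tag{9}$$

*It has order $d$ on $\mathbb R$ and $N=d(d+1)/2$. Its least order on $\tau\mathbb Z$ is $d$ for every $\tau>0$.*

Adding independent Ornstein–Uhlenbeck channels to $Y^{(k)}$ produces every order $1\le k\le d$. Independent copies of $Y^{(k)}$ give $N=d(k+1)/2$ whenever $k$ divides $d$. The samples of $Y^{(d)}$ form a pure vector autoregression of order $d$ that is fixed by all the maps $\mathcal R_b$.

For example, $Y^{(2)}=(y_1,y_2)$ is obtained by hiding $w$ in

$$\begin{aligned}dy_1&=-y_1\,dt+\sqrt2\,dW_1,\\ dw&=(2y_1-3w)\,dt-\sqrt2\,dW_1+2\,dW_2,\\ dy_2&=(-2y_1+2w-y_2)\,dt+\sqrt2\,dW_1 .\end{aligned}\tag{10}$$

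With $\rho=e^{-\tau}$, the two series $(1-\rho L)y_1$ and $(1-\rho L)[(1-\rho^3L)y_2+\rho Ly_1]$ are jointly white for every $\tau$.

The next result assumes only uniform sampling. Let $C_+(t)=He^{At}G$ for all real $t$, and define

$$g(t)=C_+(t)-C_+(-t)^\top .\tag{11}$$

This is the function $g_1$ of Theorem 1.

**Theorem 6.** *Suppose that, for some $k$, the process $Y$ has order $k$ on $\tau_l\mathbb Z$ along a sequence $\tau_l\to0$.*

*(a) If $\det g\not\equiv0$, then $Y$ is Markov. This condition always holds for $d=1$.*

*(b) If $d=2$, then either $Y$ is Markov, or $Y(t)$ has the law of $MY^{(2)}(\lambda t)$ for an invertible matrix $M$ and some $\lambda>0$.*

Part (a) extends the dichotomy of [10] to any number of equally smooth channels. Indeed, if $Y=HZ$ and $dZ=AZ\,dt+B\,dW$, the Lyapunov equation gives

$$g(t)=-\int_0^tHe^{As}BB^\top e^{-A^\top(t-s)}H^\top ds .$$

Suppose $HA^jB=0$ for $j<m$ and $HA^mB$ has rank $d$. Then $g(t)/t^{2m+1}$ tends to an invertible matrix as $t\to0$, so (a) applies. This covers the positions of any linear underdamped Langevin system with nonsingular noise on the velocities.

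## IV. Conclusion

We have classified the fixed points of the temporal RG at all orders. The stationary ones that are invariant under every decimation factor are sampled linear SDEs with white measurement noise. Partial observation does not by itself rule out an exact Markov description. Under arbitrary sampling times, $d$ channels can absorb up to $d(d-1)/2$ hidden variables using up to $d$ lags, and neither number can be exceeded. Theorem 6(b) shows that for two channels this requires exact tuning.

The bound $k\le d$ is proved in general only for arbitrary sampling times. Under uniform sampling alone we have proved it for $d\le2$ and whenever $\det g\not\equiv0$. We do not know whether it holds in the remaining cases, or whether $Y^{(d)}$ is the only extremal process for $d\ge3$. Nonlinear processes are not treated here.

## Appendix A

This appendix proves the results on fixed points.

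### AR coefficients

Factor $a=\prod_j(1-x_jz)$ over the field of Puiseux series in $\tau$. The $x_j$ are nonzero, and (2) replaces $x_j(\tau)$ by $x_j(\tau/b)^b$. At a fixed point this operation permutes the $x_j$. Hence each of them satisfies $x(\tau)=x(\tau/\beta)^\beta$ for some power $\beta>1$ of $b$.

Comparing leading terms shows that $x$ starts with a constant $\omega$ such that $\omega^{\beta-1}=1$. Write $\log(x/\omega)=\sum_{s>0}c_s\tau^s$. Then $c_s=\beta^{1-s}c_s$, so only $s=1$ survives and $x=\omega e^{\lambda\tau}$. This gives condition 1 of Theorem 1, which is clearly also sufficient for $a'=a$.

### MA coefficients

By (3), invariance of $S$ means $s_n(\tau)=s_{bn}(\tau/b)$. Iteration gives $s_n=0$ for $n<0$, and $s_0=D$ is constant.

Put $\gamma_n=s_n-s_{-n}^\top$ for $n\in\mathbb Z$. Each of the series $\sum s_nz^n$ and $\sum s_{-n}^\top z^n$ gives $\Gamma(z)$ when multiplied by $a(z)a(1/z)$. Therefore

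$$a(z)a(1/z)\sum_{n\in\mathbb Z}\gamma_nz^n=0.\tag{A1}$$

Solving this linear recurrence over $\mathbb C((\tau))$ gives a unique expansion

$$\gamma_n=\sum_{\omega,\lambda,m}c_{\omega,\lambda,m}(\tau)\,(n\tau)^m\omega^ne^{\lambda n\tau},$$

where $m$ is less than the multiplicity in condition 2.

Invariance now reads $c_{\omega^b,\lambda,m}(\tau)=c_{\omega,\lambda,m}(\tau/b)$. Following the finite cycle of $\omega$ gives $c(\tau)=c(\tau/\beta)$ for a power $\beta>1$ of $b$. So each $c$ is constant and $g_{\omega^b}=g_\omega$. The other identities in condition 3 express that $\gamma_n$ is real, that $\gamma_{-n}=-\gamma_n^\top$, and that $\gamma_0=D-D^\top$.

Conversely, take data satisfying conditions 1–3 and put $\Gamma=a(z)a(1/z)S$. Equation (A1) holds, so $\Gamma$ has no power of $z$ above $p$ and is a Laurent polynomial. The difference $\Gamma(z)-\Gamma(1/z)^\top$ is the left side of (A1), so it vanishes. Invariance follows from (3).

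Finally, if some $\omega_j$ has order $m>1$, then condition 1 fails for $\mathcal R_m$. If all $\omega_j=1$, the conditions do not involve $b$. This proves Theorem 1. ∎

### Stationary fixed points

Let $K_\omega$ be the part of $g_\omega$ with $\operatorname{Re}\lambda<0$, so that $g_\omega(t)=K_\omega(t)-K_\omega(-t)^\dagger$. For any exponential-polynomial sequence $c_n$, the series $\sum_{n\ge1}c_nz^n$ and $-\sum_{n\le0}c_nz^n$ represent the same rational function. Hence, on the unit circle,

$$S(z)=D+\sum_\omega\Big[\sum_{n\ge1}(\omega z)^nK_\omega(n\tau)+\sum_{n\ge0}(\omega z)^{-n}K_\omega(n\tau)^\dagger\Big].\tag{A2}$$

As $\tau\to0$, the bracket tends to $\frac{\omega z}{1-\omega z}[K_\omega(0)-K_\omega(0)^\dagger]$, locally uniformly for $\omega z\ne1$. At $z=\omega^{-1}e^{i\xi\tau}$ it is instead a Riemann sum, and

$$\tau S\to f_\omega(\xi)=\int_0^\infty\big[K_\omega(t)e^{i\xi t}+K_\omega(t)^\dagger e^{-i\xi t}\big]dt .$$

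So the rational function $f_\omega$ is positive semidefinite.

As $\xi\to\pm\infty$, it equals $i[K_\omega(0)-K_\omega(0)^\dagger]/\xi+O(\xi^{-2})$. Positivity for both signs of $\xi$ forces $K_\omega(0)$ to be Hermitian. Redefine $K_\omega(-t)=K_\omega(t)^\dagger$ for $t>0$. This is a continuous covariance with density $f_\omega$. At a generic fixed $z$ we now have $S(z)\to D$, so $D$ is positive semidefinite, and (A2) gives (5).

Conversely, start from (5). Continue $K_\omega$ analytically from $t>0$ and define $g_\omega$ by the formula above. Give each pair $(\omega,\lambda)$ occurring in $K_\omega$ the multiplicity $1+\deg Q_{\omega,\lambda}$ in $a$. We call this the *minimal* $a$. Conditions 1–3 then hold, which proves Corollary 2. ∎

### Scalar Markov fixed points

At a fixed point, $s_n\ne0$ if and only if $s_{2n}\ne0$. The first nonzero index $p-q$ is thus zero or a positive odd number. White noise and the models (7), which are fixed for the same reason as (1), realize all these values. If all $\omega_j=1$ and $s_1=g_1(\tau)=0$, then $S=D$ and $q=p$. This proves Theorem 4(a).

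For (b), only necessity remains. Represent the fixed point with its minimal $a$. For small $\tau$ the numbers $\omega e^{\lambda\tau}$ attached to distinct pairs are distinct. The zeros of $a$ are then exactly the poles of $S$ outside the unit circle, with multiplicity. If the series is an autoregression, its stable autoregressive polynomial must therefore be $a$, and so $q=0$. The case $p=0$ is white noise, so assume $p\ge1$.

Since $\Gamma$ and $\Gamma'$ are independent of $z$, (2) shows that the even part of $a(z)a(1/z)$ is also independent of $z$. The polynomial $a^{[0]}$ is real with roots on the unit circle, so

$$a^{[0]}(z)\,a^{[0]}(1/z)=\pm z^{-p}a^{[0]}(z)^2 .$$

The right side contains the term $\pm z^p$, so $p$ is odd. Its even part is then $\pm2z^{-p}a_{\rm e}a_{\rm o}$, where $a_{\rm e}$ and $a_{\rm o}$ are the even and odd parts of $a^{[0]}$. Both must be monomials, so $a^{[0]}=1\pm z^p$. The $\omega_j$ have odd order, so $a^{[0]}=1-z^p$.

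It follows that the function $\sum_\omega\omega^ng_\omega$ depends only on $n$ modulo $p$. Since $q=0$, it vanishes identically for $n=1,\dots,p-1$. Thus $S$ is a function of $z^p$, and so is its stable denominator $a$. Therefore $a=1-e^{-p\lambda\tau}z^p$ with $\lambda>0$. The variance is independent of $\tau$ by (5), which gives (7). ∎

## Appendix B

Here we prove Theorem 3. Along the orbit, $a^{[0]}=(1-z)^p$ is preserved, so $a_p$ is an invertible power series. Define the power sums $\pi_n=\sum_jx_j^n$, which satisfy $\sum_{n\ge1}\pi_nz^n=-z\,\partial_za/a$. After $l$ steps, $\pi_n$ and $s_n$ become $\pi_{b^ln}(\tau/b^l)$ and $s_{b^ln}(\tau/b^l)$.

The $s_n$ with $n<0$ vanish after finitely many steps, so eventually $q\le p$. Also $s_0(\tau/b^l)\to s_0(0)$, with error $O(b^{-l})$. Once $q\le p$, the coefficients of $(a,\Gamma)$ are polynomials in $\pi_1,\dots,\pi_p,s_0,\dots,s_p$. Conversely, each $\pi_n$ and $s_n$ is a polynomial in those coefficients and $1/a_p$. It therefore suffices to study $\pi_n$ and $s_n$ for $n\ge1$.

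The coefficient of $\tau^m$ in $-z\,\partial_za/a$, or in $S$, is a rational function whose only finite nonzero pole is $z=1$. If this pole has order $r$, the coefficient of $z^n$ is, for large $n$, a polynomial $\psi(n)$ of degree $r-1$. After $l$ steps it becomes $b^{-lm}\psi(b^ln)$. This is bounded if and only if $r\le m+1$, and it then converges with error $O(b^{-l})$.

Let $\mathcal A$ be the ring of series $\sum_m\tau^mR_m(z)$, where $R_m$ is rational with a pole of order at most $m$ at $z=1$. We have shown that the orbit is bounded exactly when $\partial_za/a$ and the entries of $S$ lie in $(1-z)^{-1}\mathcal A$.

Put $U=a/(1-z)^p=1+O(\tau)$. The coefficients of $\log U$ are rational, and differentiation raises the order of a pole by one. Hence

$$\partial_za/a\in(1-z)^{-1}\mathcal A\iff\log U\in\mathcal A\iff U\in\mathcal A .$$

This is the first condition in (6). When it holds, $U(z)$ and $U(1/z)$ are units of $\mathcal A$. The condition on $S$ then says that the entries of $\Gamma$ lie in $(1-z)^{2p-1}\mathcal A$, which is the second condition.

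The limit is fixed because $\mathcal R_b$ is continuous coefficient by coefficient. It has $a^{[0]}=(1-z)^p$, so all $\omega_j=1$. ∎

## Appendix C

This appendix proves Theorem 5, after a lemma on uniform sampling.

### Reduction to a linear SDE

Suppose $Y$ has order $k$ on $\tau\mathbb Z$. Its samples then satisfy $\Phi(L)Y_n=\varepsilon_n$, where $\Phi$ is a matrix polynomial of degree at most $k$ with $\Phi(0)=I$. The innovation $\varepsilon_n$ is independent of the past and has a nonsingular covariance $\Sigma$. The autoregression is stable, because its companion form is controllable and has a stationary covariance. Its spectral density is

$$S_\tau(z)=\sum_nC(n\tau)z^n=\Phi(z)^{-1}\Sigma\,\Phi(1/z)^{-\top}.$$

Let $\nu=\deg\det\Phi$. Then $\det S_\tau$ vanishes to order exactly $\nu$ at $z=0$, and the extreme powers in $\det S_\tau^{-1}$ are $z^{\pm\nu}$.

**Lemma 7.** *Let $Y$ have order $k$ on $\tau_l\mathbb Z$, where $\tau_l\to0$. Then $C(t)=He^{At}G$ for $t\ge0$, with $A$ stable of minimal size $N\le kd$. For every sufficiently small $\tau=\tau_l$ we have $N\le\nu$, and the rational function $S_\tau$ has the expansion*

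$$S_\tau(z)=\sum_{n\ge1}g(n\tau)z^n\qquad\text{near }z=0.\tag{C1}$$

*Proof.* The companion form shows that the block Hankel matrices $[C((i+j)\tau_l)]_{i,j\ge0}$ have rank at most $kd$. By continuity, so does every matrix $[C(s_i+t_j)]$ with $s_i,t_j\ge0$. The functions $t\mapsto C(t+s)x$ on $[0,\infty)$, with $s\ge0$ and $x\in\mathbb R^d$, thus span a space of dimension $N\le kd$.

Translation acts on this space as a continuous semigroup $e^{At}$. Let $H$ be evaluation at 0, and let $Gx=C(\cdot)x$. This realization is observable and controllable by construction, hence minimal. For small $\tau$, the matrix $A$ is a polynomial in $F=e^{A\tau}$, so $(H,F,G)$ is minimal too. Since $HF^nG\to0$, the matrix $A$ is stable.

We have $\Phi(L)C(n\tau)=0$ for $n\ge k$. By controllability, every sequence $(HF^nx)_{n\in\mathbb Z}$ then solves $\Phi(L)y=0$. By observability, these sequences form a space of dimension $N$. The space of all two-sided solutions has dimension $\nu$, by the Smith normal form and $\det\Phi(0)\ne0$. Hence $N\le\nu$.

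Finally, $\sum_{n\ge1}C_+(n\tau)^\top z^{-n}$ and $-\sum_{n\ge0}C_+(-n\tau)^\top z^n$ represent the same rational function. Together with $C(0)=C(0)^\top$, this gives (C1). ∎

### Bound on the order

Let $k$ be the least order of $Y$ on $\mathbb R$. Continuity of $C$ gives $k\ge1$. On any finite grid the joint density is a product of conditional densities, each involving at most $k+1$ consecutive sites. The inverse covariance $P$ therefore has $d\times d$ blocks $P_{ij}=0$ for $|i-j|>k$.

Only one of these factors involves both $i$ and $i+k$. So $P_{i,i+k}\neq0$ exactly when $R(t_i,\dots,t_{i+k})\ne0$, where $R$ is the coefficient of $Y(t_i)$ in the regression of $Y(t_{i+k})$ on its $k$ predecessors.

By Lemma 7 and nondegeneracy, $R$ is real analytic on the connected set of increasing $(k+1)$-tuples. It is not identically zero, since $k$ is the least order. Hence it is nonzero on an open dense set. We may therefore choose $t_{-k}<\dots<t_k$ so that, after $t_0$ is removed, $R\neq0$ on every $k+1$ consecutive points that remain.

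Removing $t_0$ changes the inverse covariance into

$$P'_{ij}=P_{ij}-P_{i0}P_{00}^{-1}P_{0j}.$$

Take $1\le m,m'\le k$ with $m+m'\ge k+1$. Then $P_{-m,m'}=0$, and the sites $-m$ and $m'$ are at distance $m+m'-1$ in the reduced grid. Since $P'$ also has bandwidth $k$, we obtain

$$P_{-m,0}P_{00}^{-1}P_{0,m'}\ \begin{cases}=0,&m+m'\ge k+2,\\ \neq0,&m+m'=k+1.\end{cases}\tag{C2}$$

The first line holds on every grid, and the second on the chosen one.

For $m=1,\dots,k$, the second line provides vectors $x_m$ in the range of $P_{0,-m}$ and $y_m$ in the range of $P_{0,k+1-m}$ with $x_m^\top P_{00}^{-1}y_m\ne0$. The first line gives $x_m^\top P_{00}^{-1}y_j=0$ for $m>j$. The $k\times k$ matrix $[x_m^\top P_{00}^{-1}y_j]$ is thus triangular and invertible. So $x_1,\dots,x_k$ are linearly independent in $\mathbb R^d$, and $k\le d$.

### Bound on the number of hidden variables

Now take $t_j=j\tau$ for $|j|\le k$, with $\tau$ small. Only the innovations $\varepsilon_0,\dots,\varepsilon_k$ involve site 0, so $\sum_jP_{0j}z^{-j}=S_\tau(z)^{-1}$.

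Let $V_m^\pm$ be the sum of the ranges of $P_{0,\pm j}$ over $m\le j\le k$. Choose a basis adapted to the flag $V_k^+\subset\dots\subset V_1^+$. In this basis, row $i$ of $\sum_jP_{0j}z^j$ has degree at most $\#\{m:i\le\dim V_m^+\}$. Taking the determinant gives $\nu\le\sum_m\dim V_m^+$. In the same way, $\nu\le\sum_m\dim V_m^-$.

For $2\le m\le k$, the first line of (C2) says that $V_m^-$ and $V_{k+2-m}^+$ are orthogonal for the scalar product $P_{00}^{-1}$. Their dimensions therefore add up to at most $d$. Using also $\dim V_1^\pm\le d$ and Lemma 7,

$$2N\le2\nu\le2d+(k-1)d .$$

This proves Theorem 5(a). ∎

### The extremal process

*Existence.* Extend (9) by $C(-t)=C(t)^\top$. The result is continuous, since $C(0)=I$. For either sign of $m=j-j'$, direct integration gives

$$\int_{\mathbb R}C_{jj'}(t)e^{i\xi t}dt=\frac{2}{1+(\xi+2im)^2}=\frac{2}{1+e^{\pi\xi}}\int_0^\pi e^{2im\varphi}\,e^{\xi\varphi}\sin\varphi\,d\varphi .$$

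The right side is the Toeplitz matrix of a positive weight, so it is positive definite for every $\xi$. Hence (9) is the covariance of a nondegenerate process.

Let $J$ be the $d\times d$ matrix with ones just below the diagonal and zeros elsewhere. Then

$$C_+(t)=\sum_{m=0}^{d-1}e^{-(2m+1)t}J^m(I-J).\tag{C3}$$

The exponents are distinct and $J^m(I-J)$ has rank $d-m$. Therefore $N=d(d+1)/2$. Inserting (9) in (11) shows that $g$ has rank at most one:

$$g(t)=-2\sinh(t)\,u(t)u(-t)^\top,\qquad u_j(t)=e^{-2jt}.\tag{C4}$$

*Order $d$ on $\mathbb R$.* Fix $t_0<\dots<t_d$ and consider $\varepsilon=\sum_{i=0}^dv_i^\top Y(t_i)$, with $v_i\in\mathbb R^d$. For $t<0$ we have $C(t)=C_+(t)-g(t)$. So, for every $s$,

$$\mathbb E[\varepsilon\,Y(s)^\top]=\sum_iv_i^\top C_+(t_i-s)-\sum_{i:\,t_i<s}v_i^\top g(t_i-s).\tag{C5}$$

Impose the linear conditions

$$\sum_iv_i^\top He^{At_i}=0,\qquad v_i^\top u(t_i-t_j)=0\quad(0\le i<j\le d-1).$$

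The first cancels the first sum in (C5) for all $s$. By (C4), the others cancel the second sum at $s=t_1,\dots,t_{d-1}$. For $s\le t_0$ that sum is empty. So $\varepsilon$ is independent of $Y(t_1),\dots,Y(t_{d-1})$ together with the whole past up to $t_0$.

We have imposed $N+d(d-1)/2=d^2$ conditions on $d(d+1)$ unknowns, so the solutions form a space of dimension at least $d$. If a solution has $v_d=0$, then $\varepsilon$ is orthogonal to itself, and all $v_i$ vanish by nondegeneracy. The map from solutions to $v_d$ is thus injective, and hence onto $\mathbb R^d$.

Each component of $Y(t_d)$ is therefore a linear function of $Y(t_0),\dots,Y(t_{d-1})$ plus a Gaussian term independent of these values and of the past before $t_0$. This is order $d$ on $\mathbb R$.

*No smaller order on $\tau\mathbb Z$.* Let $\Phi$ be an autoregressive polynomial of the samples. Since $\Phi(L)C(n\tau)=0$ for large $n$, (C3) gives $\Phi(e^{(2m+1)\tau})J^m(I-J)=0$ for $m=0,\dots,d-1$. The last basis vector $e_d$ lies in the range of every $J^m(I-J)$. So $\Phi(z)e_d$ vanishes at $d$ distinct points, while it equals $e_d$ at $z=0$. Thus $\deg\Phi\ge d$, which completes Theorem 5(b). ∎

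## Appendix D

Here we prove Theorem 6. Since $C(0)=HG$ is invertible, $N\ge d$. If $N=d$, then $H$ is invertible and $C(t)=e^{HAH^{-1}t}C(0)$ for $t\ge0$, so $Y$ is Markov.

If $\det g\not\equiv0$, then $\det g(\tau_l)\ne0$ for large $l$, by analyticity. Equation (C1) gives $\nu=d$, and Lemma 7 gives $N=d$. For $d=1$ we have $g\not\equiv0$ because $S_\tau\ne0$. This proves (a).

For (b), suppose that $d=2$ and $Y$ is not Markov. Then $\det g\equiv0$ and $N\ge3$.

### One hidden variable

Near $t=0$, write $g=uv^\top$ with $u$ and $v$ analytic. With $\wedge$ denoting the determinant of two vectors, (C1) gives

$$\det S_\tau(z)=[u(\tau)\wedge u(2\tau)]\,[v(\tau)\wedge v(2\tau)]\,z^3+O(z^4).$$

Suppose the first bracket vanished identically. The direction of $u$ would then be a meromorphic germ invariant under $\tau\to2\tau$, hence constant. A fixed nonzero row vector would annihilate $g$, and therefore $S_\tau$, which is impossible. The same argument applies to $v$. So $\nu=3$ for small $\tau_l$, and $N=3$.

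### Triangular form of the drift

Change coordinates in $\mathbb R^2$ so that $C(0)=I$. Since $HG=I$, we may choose a basis of $\mathbb R^3$ in which $H=G^\top=(I\;\,0)$. Let $e$ be the third basis vector, and put $F=e^{At}$ and $h(t)=e^\top Fe$.

The matrix $g(t)$ is the upper left $2\times2$ block of $F-F^{-\top}$. For large $t$, the inverse of $F-F^{-\top}$ is $-(I-F^\top F)^{-1}F^\top$. By Cramer's rule and $\det g=0$, its $(3,3)$ entry vanishes. Thus $\sum_{m\ge0}e^\top F(F^\top F)^me=0$, and for large $t$

$$|h(t)|\le2\,\|F^\top e\|\,\|F\|\,\|Fe\|.\tag{D1}$$

The exponential growth rate of a nonzero exponential polynomial, taken as an upper limit, is the largest real part of its exponents. Let $-\mu$ be this rate for $h$, which is nonzero since $h(0)=1$. Let $\Pi$ be the spectral projector of $A$ onto the eigenvalues with real part greater than $-\mu$.

All three factors in (D1) decay exponentially, so both $Fe$ and $F^\top e$ have rate greater than $-\mu$. Hence $\Pi e\ne0$ and $e^\top\Pi\ne0$. On the other hand, $e^\top\Pi e=0$ by the definition of $\mu$. These facts exclude ranks 0, 1 and 3 for $\Pi$. So $\Pi$ has rank 2, the remaining eigenvalue is $-\mu$, and $h(t)=e^{-\mu t}$.

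Since $h'(0)=-\mu$, we can write

$$A=\begin{pmatrix}A_0&\beta\\ \alpha^\top&-\mu\end{pmatrix}.$$

The values of $h''(0)$ and $h'''(0)$ give $\alpha^\top\beta=0$ and $\alpha^\top A_0\beta=0$. Both vectors are nonzero, since otherwise $\Pi e=0$ or $e^\top\Pi=0$. Use $\alpha/|\alpha|$ and $\beta/|\beta|$ as the orthonormal basis of the observed plane. In the ordered basis $(\alpha/|\alpha|,\,e,\,\beta/|\beta|)$, the matrix $A$ is lower triangular. Its diagonal is $(-\lambda',-\mu,-\lambda)$, with $0<\lambda,\lambda'<\mu$.

### Determination of the rates

For $t\ge0$ we now have

$$C(t)=\begin{pmatrix}e^{-\lambda't}&0\\ \chi(t)&e^{-\lambda t}\end{pmatrix},\qquad \chi(0)=0,$$

and $\det g\equiv0$ becomes

$$\chi(t)\chi(-t)=-4\sinh(\lambda t)\sinh(\lambda't).\tag{D2}$$

Suppose $\lambda\neq\lambda'$. Then $\chi$ is a real combination of three distinct exponentials. The constant term on the left of (D2) is the sum of the squares of their coefficients, while the right side has no constant term. So $\chi\equiv0$, which contradicts (D2).

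Therefore $\lambda=\lambda'$ and $\chi(t)=(c_1+c_2t)e^{-\lambda t}-c_1e^{-\mu t}$. The term $-c_2^2t^2$ on the left of (D2) forces $c_2=0$. What remains is

$$c_1^2\,[1-\cosh((\mu-\lambda)t)]=1-\cosh(2\lambda t).$$

Hence $\mu=3\lambda$ and $c_1=\pm1$. After a possible change of sign of the second channel, $C(t)$ is (9) evaluated at $\lambda t$. ∎
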